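# Coulomb's inequality and sharp force bounds for viscoelastic FrBD models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Friction with Bristle Dynamics* (FrBD) models with linear viscoelastic bristles are known to be bounded and passive. They approximate a friction law under which the force per unit load cannot exceed the largest friction coefficient $\bar\mu$. This letter asks whether that inequality survives the approximation, for initially undeformed bristles. It does for the scalar models, and for isotropic bristles in any dimension. In general, the force is at most $\Gamma\bar\mu$, where $2\log\Gamma$ is the length, in Hilbert's projective metric, of a polygon formed from the partial sums of the stiffness matrices. For any given stiffnesses, no smaller constant is valid for all relaxation times with the same ordering and all velocity-dependent friction matrices. In the plane, the overshoot persists for the unregularized model with a constant scalar friction coefficient. With $n\ge2$ relaxation times and partial sums of condition number at most $\kappa>1$, the worst overshoot factor lies between $(\kappa/18)^{n-3/2}$ and $\kappa^{n+1/2}$. It grows exponentially in $n$, however close $\kappa$ is to one. A consequence for position control is also derived.

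**Index Terms:** friction modeling, viscoelasticity, anisotropy, invariant sets, peak gain.

## I. Introduction

The most elementary fact about dry friction is Coulomb's inequality: the tangential force cannot exceed the normal load multiplied by the largest friction coefficient. Actuators are sized with this estimate, and robust controllers use it to treat friction as a bounded disturbance. In a dynamic friction model, however, the force is the output of a system of *ordinary differential equations* (ODEs), and the inequality needs a proof.

For the LuGre model, the elastic part of the force never leaves the interval determined by static friction [1], [2]. Single-state elastoplastic models have a similar property [3]. Such estimates follow from a sign check on one scalar equation, which is no longer enough when several internal forces relax at different rates.

The *Friction with Bristle Dynamics* (FrBD) framework [4] balances a bristle force against a static friction law, and solves the resulting implicit equation approximately. In [5], Romano, Aamo, Åslund, and Frisk equipped it with Generalized Maxwell (GM) and Generalized Kelvin-Voigt (GKV) bristles of any order. They proved passivity, together with a bound on the state that depends on the rheological parameters and on a bound for the velocity. Planar versions with matrix-valued stiffness and friction coefficients were developed in [6], [7], again with passivity guarantees. It does not appear to have been asked whether these models satisfy Coulomb's inequality, or by how much they can violate it.

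The closest mathematical results concern Volterra equations. Positivity is well understood for scalar completely monotone kernels [8]. For scalar sums of exponentials, Abi Jaber, Bayer, and Breneis [9] found coordinates in which the dynamics is cooperative, and the scalar bound below could also be deduced from their work. For matrix kernels, uniform bounds in a related optimization problem were obtained in [10], under a commutativity assumption that decouples the components. For elliptic and parabolic systems, a maximum modulus principle is known to force an essentially scalar structure [11].

The present letter treats matrix kernels without assuming commutativity. Theorem 3.2 bounds the force, starting from an undeformed state, by an explicit multiple $\Gamma$ of the largest friction coefficient. The constant depends on the relaxation times only through their ordering, is independent of the velocity, and equals one for the models of [5]. Theorem 3.6 shows that $\Gamma$ is optimal for every choice of stiffnesses, when the relaxation times and the friction matrix are free. The unregularized model with a constant scalar friction coefficient is then examined. It satisfies Coulomb's inequality if and only if the bristle is isotropic. In the plane, arbitrarily weak anisotropy allows an overshoot exponential in the rheological order, produced by stop-and-go motion and widely separated relaxation times (Theorem 4.2).

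### Notation and preliminaries

The Euclidean norm on $\mathbb R^d$ is $|\cdot|$, the standard basis is $e_1,\dots,e_d$, and $I$ is the identity matrix. The symbols $\succ$ and $\succeq$ are used only for symmetric matrices. For a matrix with positive real eigenvalues, $\chi(A)\triangleq\lambda_{\max}(A)/\lambda_{\min}(A)$. Hilbert's projective distance between $P,Q\succ0$ is $\log\chi(P^{-1}Q)$. Sums of sets are Minkowski sums.

The following elementary fact will be applied to a nonsmooth Lyapunov function.

**Lemma 1.1 (Maximum of smooth functions).** *Let $g=\max_jg_j$ for finitely many $g_j\in C^1([0,T];\mathbb R)$, and let $c\in\mathbb R$. If $\dot g_j(t)\le0$ whenever $g_j(t)=g(t)>c$, then $g(t)\le\max\{g(0),c\}$ on $[0,T]$.*

*Proof.* The function $g$ is Lipschitz. At an interior point where it is differentiable, $\dot g=\dot g_j$ for every maximizing $j$, since $g-g_j$ has a minimum there. Hence $\dot g\le0$ almost everywhere on $\{g>c\}$. ∎

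## II. Model formulation

This section recalls the FrBD$_{n+1}$ models and rewrites their relaxation as a combination of averaging operations.

Let $v\in\mathbb R^d$ be the relative velocity, $z\in\mathbb R^d$ the bristle deflection, and $f\in\mathbb R^d$ the force per unit load. Denoting by $x_i\in\mathbb R^d$ the deflection of the $i$-th spring, with $x_0\triangleq z$, the model reads

$$
\dot z=v-\rho(v)M^{-2}(v)f, \tag{1a}
$$

$$
\dot x_i=-\tau_i^{-1}x_i+\dot z,\qquad i\in\{1,\dots,n\}, \tag{1b}
$$

$$
f=\sum_{i=0}^nK_ix_i . \tag{1c}
$$

The stiffnesses satisfy $K_0\succ0$ and $K_i\succeq0$, and the branches are numbered so that $\tau_1>\dots>\tau_n>0$. Throughout, the friction matrix $M$ and the scalar function $\rho$ are continuous, and

$$
0\prec M(v)\preceq\bar\mu I,\qquad \rho(v)\ge|M(v)v|. \tag{2}
$$

The model is called *unregularized* if $\rho(v)=|M(v)v|$. Since (1) is affine in $x=(x_0,\dots,x_n)$, every continuous input and initial state determine a unique $C^1$ solution.

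The GM model of [5] is the case $d=1$, $M=\mu$, $\rho(v)=\mu(v)|v|_\varepsilon$. The second condition in (2) is then the assumption $|v|_\varepsilon\ge|v|$ of [5, Lemma 3.2]. The lumped model of [6] is the case $d=2$, up to the sign of $v$.

In [6], a branch may also have a damping matrix $C\succ0$ unrelated to its stiffness $K\succ0$. Its relaxation modulus is then $K^{1/2}\exp(-tK^{1/2}C^{-1}K^{1/2})K^{1/2}$, which the spectral theorem splits into at most $d$ terms $K_i\exp(-t/\tau_i)$ with $K_i\succeq0$. Such models are therefore covered, with $n$ counting the distinct relaxation times. The GKV variants are covered through their equivalent GM realizations [5], [6].

With $w=M^{-1}f$, equations (1a) and (2) give $f^{\mathrm T}\dot z\le|Mv||w|(1-|w|)$. Since $|w|\ge|f|/\bar\mu$,

$$
f^{\mathrm T}\dot z\le0\quad\text{whenever }|f|\ge\bar\mu. \tag{3}
$$

Thus no work is done on the bristle when the force is outside the friction ball. The upper bound will use nothing else about (1a).

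Setting $x_{n+1}\triangleq0$, define

$$
S_k\triangleq\sum_{i=0}^kK_i,\qquad y_k\triangleq\sum_{i=0}^kK_i(x_i-x_{k+1}),\qquad k\in\{0,\dots,n\}. \tag{4}
$$

The matrix $S_k$ is the stiffness that remains once the branches $k+1,\dots,n$ have relaxed. The $y_k$ are the matrix version of the coordinates in [9, Theorem 2.2]. They satisfy $y_n=f$ and $y_k-y_{k-1}=S_k(x_k-x_{k+1})$, with $y_{-1}\triangleq0$, so the change of variables is invertible.

Let $J_k\triangleq S_k^{-1}-S_{k+1}^{-1}\succeq0$ for $k<n$, and $J_n\triangleq S_n^{-1}$. Then $\sum_{k=l}^nJ_k=S_l^{-1}$. For $l<n$, summation by parts yields

$$
x_{l+1}=\sum_{k=l+1}^nS_k^{-1}(y_k-y_{k-1})=\sum_{k=l}^nJ_ky_k-S_l^{-1}y_l,
$$

and consequently

$$
\bar y_l\triangleq S_l\sum_{k=l}^nJ_ky_k=y_l+S_lx_{l+1}=\sum_{i=0}^lK_ix_i. \tag{5}
$$

For $l\in\{0,\dots,n-1\}$, let $P_l$ be the linear map that sets $x_{l+1},\dots,x_n$ to zero and keeps $x_0,\dots,x_l$. By (4) and (5), it replaces the last coordinates by their matrix-weighted average:

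$$
P_l:(y_0,\dots,y_n)\mapsto(y_0,\dots,y_{l-1},\bar y_l,\dots,\bar y_l). \tag{6}
$$

With $\alpha_0\triangleq0$ and $\alpha_i\triangleq\tau_i^{-1}$, equation (1b) becomes

$$
\dot x=\sum_{l=0}^{n-1}(\alpha_{l+1}-\alpha_l)(P_lx-x)+(\dot z,\dots,\dot z). \tag{7}
$$

All the coefficients $\alpha_{l+1}-\alpha_l$ are positive. The last term of (7) contributes $S_n\dot z$ to $\dot y_n$, and nothing to $\dot y_0,\dots,\dot y_{n-1}$.

## III. Model properties

In this section, the force is bounded in terms of the constant

$$
\Gamma\triangleq\Bigl(\chi(S_n)\prod_{j=1}^n\chi\bigl(S_{j-1}^{-1}S_j\bigr)\Bigr)^{1/2}, \tag{8}
$$

which is then shown to be optimal. Geometrically, $2\log\Gamma$ is the projective length of the polygon with vertices $S_0,S_1,\dots,S_n,I$.

### A. Force bound

Let $a_j$ and $b_j$ be the smallest and largest eigenvalues of $S_{j-1}^{-1}S_j$. Then $1\le a_j\le b_j$, and they are the best constants in

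$$
a_jS_j^{-1}\preceq S_{j-1}^{-1}\preceq b_jS_j^{-1}. \tag{9}
$$

Introduce the weights

$$
\gamma_k\triangleq\frac1{\lambda_{\min}(S_n)}\prod_{j=1}^k\frac{b_j}{a_j}\prod_{j=k+1}^nb_j, \tag{10}
$$

which satisfy $\gamma_k=\gamma_{k-1}/a_k$ and $\lambda_{\max}(S_n)\gamma_n=\Gamma^2$. The Lyapunov function candidate is

$$
V(x)\triangleq\max_{0\le k\le m\le n}\frac{E_{k,m}(x)}{\gamma_k},\qquad
E_{k,m}(x)\triangleq\sum_{j=k}^{m-1}y_j^{\mathrm T}J_jy_j+y_m^{\mathrm T}S_m^{-1}y_m. \tag{11}
$$

It is positive definite, because $E_{k,k}=y_k^{\mathrm T}S_k^{-1}y_k$. Maxima of quadratic forms are a familiar Lyapunov device [12]. Maximizing over partial energies with staggered thresholds is an idea borrowed from many-body scattering [13]. The properties needed here are collected in Lemma 3.1.

**Lemma 3.1 (Lyapunov function).** *For every state $x$:*

1. *$|f|^2\le\Gamma^2V(x)$.*
2. *$V(P_lx)\le V(x)$ for all $l\in\{0,\dots,n-1\}$.*
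3. *If the maximum in (11) is attained at a pair $(k,n)$, then $V(x)\le|f|^2$.*

*Proof.* The first claim follows from $|f|^2\le\lambda_{\max}(S_n)E_{n,n}\le\lambda_{\max}(S_n)\gamma_nV$.

For the second, expanding the square and using (5) gives

$$
E_{l,n}(x)-\bar y_l^{\mathrm T}S_l^{-1}\bar y_l=\sum_{j=l}^n(y_j-\bar y_l)^{\mathrm T}J_j(y_j-\bar y_l)\ge0. \tag{12}
$$

Fix $k\le m$ and apply (6). If $m<l$, then $E_{k,m}(P_lx)=E_{k,m}(x)$. If $k\le l\le m$, then (12) gives

$$
E_{k,m}(P_lx)=\sum_{j=k}^{l-1}y_j^{\mathrm T}J_jy_j+\bar y_l^{\mathrm T}S_l^{-1}\bar y_l\le E_{k,n}(x).
$$

If $l<k$, then (9) and (12) give

$$
E_{k,m}(P_lx)=\bar y_l^{\mathrm T}S_k^{-1}\bar y_l\le\frac{\bar y_l^{\mathrm T}S_l^{-1}\bar y_l}{a_{l+1}\cdots a_k}\le\frac{\gamma_k}{\gamma_l}E_{l,n}(x).
$$

In all three cases, $E_{k,m}(P_lx)\le\gamma_kV(x)$.

For the third claim, maximality implies that, for $k\le m<n$,

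$$
0\le E_{k,n}-E_{k,m}=E_{m+1,n}-y_m^{\mathrm T}S_{m+1}^{-1}y_m.
$$

By (9), $J_m\preceq(b_{m+1}-1)S_{m+1}^{-1}$, and hence

$$
E_{m,n}=y_m^{\mathrm T}J_my_m+E_{m+1,n}\le b_{m+1}E_{m+1,n}.
$$

Iterating from $m=k$ yields $E_{k,n}\le b_{k+1}\cdots b_n\,f^{\mathrm T}S_n^{-1}f\le\gamma_k|f|^2$. ∎

Relaxation therefore cannot increase $V$, and the motion of the bristle affects $V$ only when $|f|^2\ge V$. Combining this with (3) gives the main estimate.

**Theorem 3.2 (Force bound).** *Let $x\in C^1([0,T];\mathbb R^{d(n+1)})$ satisfy (1b), (1c), and (3), as does every solution of (1) under (2). Then*

$$
V\bigl(x(t)\bigr)\le\max\bigl\{V\bigl(x(0)\bigr),\bar\mu^2\bigr\},\qquad t\in[0,T]. \tag{13}
$$

*In particular, if $x(0)=0$, then $|f(t)|\le\Gamma\bar\mu$ on $[0,T]$.*

*Proof.* Consider a time at which $V(x)>\bar\mu^2$, and a pair $(k,m)$ attaining the maximum in (11). Since $E_{k,m}$ is convex, Lemma 3.1(2) gives, for every $l$,

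$$
\nabla E_{k,m}(x)^{\mathrm T}(P_lx-x)\le E_{k,m}(P_lx)-E_{k,m}(x)\le\gamma_k\bigl(V(P_lx)-V(x)\bigr)\le0.
$$

By (7), it follows that $\dot E_{k,m}\le0$ if $m<n$, and $\dot E_{k,m}\le2f^{\mathrm T}\dot z$ if $m=n$. In the latter case, Lemma 3.1(3) gives $|f|>\bar\mu$, so $f^{\mathrm T}\dot z\le0$ by (3). Lemma 1.1 now yields (13), and Lemma 3.1(1) yields the force bound. ∎

The inequality $M\preceq\bar\mu I$ is needed only along the given input, so friction laws with a viscous term can be treated in the same way. Three consequences of (8) are recorded next.

**Corollary 3.3 (Explicit estimates).** *Consider (1) under (2), with $x(0)=0$.*

1. *If $d=1$, or if every $K_i$ is a multiple of $I$, then $|f(t)|\le\bar\mu$.*
2. *If $\chi(S_k)\le\kappa$ for all $k$, then $|f(t)|\le\kappa^{n+1/2}\bar\mu$.*
3. *For any number of branches, $|f(t)|^2\le\bar\mu^2\chi(S_n)\det S_n/\det S_0$.*

*Proof.* In the first case, $\Gamma=1$. The second follows from $\chi(P^{-1}Q)\le\chi(P)\chi(Q)$. For the third, all eigenvalues of $S_{j-1}^{-1}S_j$ are at least one, so $b_j/a_j\le\det S_j/\det S_{j-1}$. ∎

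### B. Sharpness

The unregularized model is invariant under $(v,x,M(\cdot))\mapsto(cv,cx,cM(\cdot/c))$ for $c>0$. It thus suffices to construct inputs for $\bar\mu=1$.

#### 1) Stop-and-go inputs

Three idealized moves are used:

- a *rest* applies one of the maps $P_l$;
- a *load* replaces $y_n$ by a vector $u$ with $|u|\le1$;
- a *discharge* replaces $y_n$ by $\exp(-S_nA)y_n$, for some $A\succ0$.

Loads and discharges leave $y_0,\dots,y_{n-1}$ unchanged. A *maneuver* is a finite, possibly empty, composition of moves. It is *plain* if it contains no discharge. The next lemma turns maneuvers into trajectories.

**Lemma 3.4 (Realization).** *Suppose that a maneuver takes $x=0$ to a state with $|y_n|>R$. Then there exist $\tau_1>\dots>\tau_n>0$, a continuous $M$ with $0\prec M\preceq I$, a time $T$, and a continuous input such that the unregularized solution with $x(0)=0$ satisfies $|f(T)|>R$. If the maneuver is plain, $M\equiv I$ may be taken.*

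*Proof.* The final value of $|y_n|$ is convex in each load vector. These may therefore be replaced, one at a time, by unit vectors without decreasing it. Moreover, the strict inequality persists when each move is replaced by a sufficiently close affine map.

Take $\tau_i=\eta^i$ with $0<\eta<1$. Setting $v=0$ for a time $\eta^{l+1/2}$ keeps $x_0$ and multiplies each $x_i$, $i\ge1$, by $\exp(-\eta^{l+1/2-i})$. This map tends to $P_l$ as $\eta\to0$. Fix $\eta$ small enough for all the rests in the maneuver.

Next, let $w\ne0$ and $0\prec M_*\preceq I$. Apply the velocity $\nu w$ for a time $1/\nu$, prescribing $M(\nu w)=M_*$. In the rescaled time $\nu t$, the relaxation terms have coefficients $1/(\nu\tau_i)$. As $\nu\to\infty$, the solution map therefore tends to the time-one map of

$$
y_n'=S_n\bigl(w-|M_*w|M_*^{-2}y_n\bigr),\qquad y_k'=0\quad(k<n). \tag{14}
$$

For $M_*=I$ and $w=\ell u$ with $|u|=1$, this reads $y_n'=\ell S_n(u-y_n)$, and the load is obtained as $\ell\to\infty$. For $M_*=\sigma A^{-1/2}$ and $w=\sigma A^{1/2}e_1$, it reads $y_n'=S_n(w-Ay_n)$, and the discharge is obtained as $\sigma\to0$.

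Only finitely many velocities $\nu w$ occur, and they can be made distinct by increasing the values of $\nu$. Since the set $\{0\prec M_*\preceq I\}$ is convex, a partition of unity extends the prescribed values to a continuous $M$. For a plain maneuver, all these values equal $I$.

Finally, replace the jumps of the input by short linear ramps. The coefficients of (1) change arbitrarily little in $L^1$, so $|f(T)|>R$ is preserved. ∎

#### 2) Transfer between time scales

A state is called *$k$-relaxed* if $y_k=\dots=y_n$. Consider the affine maps $\phi:\mathbb R^d\to\mathbb R^d$ with the following property: some maneuver takes every $k$-relaxed state with force $y$ to a $k$-relaxed state with force $\phi(y)$, without changing $y_0,\dots,y_{k-1}$. Let $\mathcal G_k$ be the closure of this set of maps. Let $\mathcal U_k$ be the set of vectors $u$ such that the constant map $y\mapsto u$ belongs to $\mathcal G_k$.

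The same definitions can be made with plain maneuvers only, and the next lemma holds for both versions.

**Lemma 3.5 (Transfer).** *The sets $\mathcal G_k$ and $\mathcal U_k$ have the following properties.*

1. *$\mathcal G_k$ contains the identity, is closed under composition, and maps $\mathcal U_k$ into itself. The set $\mathcal U_n$ contains the closed unit ball.*
2. *If $j>k$ and $\phi\in\mathcal G_j$, then $y\mapsto y+S_kS_j^{-1}(\phi(y)-y)$ belongs to $\mathcal G_k$.*
3. *If $j>k$, then $\mathcal U_j\subseteq\mathcal U_k$.*
4. *If $u\in\mathcal U_0$ and $\phi_k\in\mathcal G_k$ for $1\le k\le n$, then $\phi_n\circ\dots\circ\phi_1(u)$ is a limit of forces produced by maneuvers from $x=0$.*

*Proof.* The first claim follows from the definitions and the continuity of composition.

For the second, it suffices to consider a map $\phi$ realized by a maneuver. A $k$-relaxed state with force $y$ is also $j$-relaxed. Apply that maneuver to it, followed by $P_k$. By (5), the new force is $S_k[(S_k^{-1}-S_j^{-1})y+S_j^{-1}\phi(y)]$, as required.

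If $u\in\mathcal U_j$, the second claim places $y\mapsto u+(I-S_kS_j^{-1})(y-u)$ in $\mathcal G_k$. The eigenvalues of $S_kS_j^{-1}$ lie in $(0,1]$, so the iterates of this map converge to the constant $u$. This proves the third claim.

The fourth holds because $x=0$ is $0$-relaxed, and every $k$-relaxed state is $(k+1)$-relaxed. ∎

A large force is built in two passes. The first stores it in successively slower branches, and the second amplifies it again through successively faster ones.

**Theorem 3.6 (Sharpness).** *Let $d\ge2$, and fix any $K_0\succ0$, $K_1,\dots,K_n\succeq0$, and $\bar\mu>0$. For the unregularized model with $x(0)=0$,*

$$
\sup|f(t)|=\Gamma\bar\mu,
$$

*where the supremum is over all $\tau_1>\dots>\tau_n>0$, all continuous $M$ with $0\prec M\preceq\bar\mu I$, all continuous inputs, and all times.*

*Proof.* By Theorem 3.2, only the lower bound is needed, and $\bar\mu=1$ may be assumed.

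Let $A\succ0$. Since $\exp(-S_nA/N)\in\mathcal G_n$ for every positive integer $N$, Lemma 3.5(2) shows that $\mathcal G_k$ contains a linear map $I-S_kA/N+O(N^{-2})$. Taking its $N$-th power and letting $N\to\infty$ gives $\exp(-S_kA)\in\mathcal G_k$.

In the coordinates $S_k^{-1/2}y$, these maps become $\exp(-S_k^{1/2}AS_k^{1/2})$. Their limits include the orthogonal projection onto any line. Let $e,e'$ be unit vectors at an angle $\theta$. The product of the projections onto $N+1$ equally spaced lines from $e$ to $e'$ is $\cos^N(\theta/N)\,e'e^{\mathrm T}$, which tends to $e'e^{\mathrm T}$, as in the classical argument for the quantum Zeno effect. Hence $\mathcal G_k$ can move any point of the ellipsoid

$$
\mathcal E_k(c)\triangleq\{y:y^{\mathrm T}S_k^{-1}y=c\},\qquad c>0,
$$

to any other point of it.

The set $\mathcal U_n$ contains a unit eigenvector for the smallest eigenvalue of $S_n$, and therefore all of $\mathcal E_n(1/\lambda_{\min}(S_n))$. By the optimality of $b_k$ in (9), $\mathcal E_k(c)$ meets $\mathcal E_{k-1}(b_kc)$. Thus $\mathcal E_k(c)\subseteq\mathcal U_k$ implies $\mathcal E_{k-1}(b_kc)\subseteq\mathcal U_{k-1}$, by Lemma 3.5(1) and (3). Descending to $k=0$ gives $\mathcal E_0(\gamma_0)\subseteq\mathcal U_0$.

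By the optimality of $a_k$, the ellipsoid $\mathcal E_{k-1}(\gamma_{k-1})$ meets $\mathcal E_k(\gamma_k)$. Choose $u$ and $\phi_1,\dots,\phi_n$ in Lemma 3.5(4) so as to pass through these intersections, and to end at a point of largest norm on $\mathcal E_n(\gamma_n)$. Its squared norm is $\lambda_{\max}(S_n)\gamma_n=\Gamma^2$. Lemma 3.4 concludes the proof. ∎

For $d=1$, the constant $\Gamma=1$ is approached by steady sliding with $M\equiv\bar\mu$. For $d=2$, the bound in Corollary 3.3(2) is also optimal, as is seen by letting $\kappa^{-k}S_k$ alternate between $\operatorname{diag}(\kappa,1)$ and $\operatorname{diag}(1,\kappa)$.

## IV. Dynamical behavior and control applications

The friction matrices behind Theorem 3.6 are strongly anisotropic and velocity-dependent. Section IV-A shows that the bristle rheology alone already produces exponential overshoot. Section IV-B applies the force bound to a positioning problem.

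### A. Dynamical behavior

Throughout this subsection, the friction coefficient is a constant scalar, normalized to one, and

$$
\dot z=v-|v|f,\qquad x(0)=0. \tag{15}
$$

#### 1) Aligned branches and constant speed

Lemma 4.1 identifies two situations in which the overshoot is moderate. It also shows that anisotropy always permits some overshoot. For $n=0$, the constant-speed estimate is the known path-length bound for quadratic gradient flows [14].

**Lemma 4.1 (Moderate overshoot).** *Consider (1b), (1c), and (15), with any $\tau_1>\dots>\tau_n>0$.*

1. *If the $K_i$ commute pairwise, or if $|v|$ is constant, then $|f(t)|\le\sqrt d$.*
2. *If some $K_i$ is not a multiple of $I$, then for every $\nu>0$ there are a continuous input with $|v|\equiv\nu$ and a time $T$ such that $|f(T)|>1$.*

*Proof.* If the $K_i$ commute, pass to a common orthonormal eigenbasis. Each component then satisfies (1b), (1c), and (3) with $d=1$ and $\bar\mu=1$. Theorem 3.2 bounds each component of $f$ by one.

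Now let $v=\nu u$, with $\nu>0$ and $|u|\equiv1$. Stack the vectors $K_i^{1/2}x_i$ into $\xi$, and the matrices $K_i^{1/2}$ into $B$. Then

$$
\dot\xi=-H\xi+\nu Bu,\qquad f=B^{\mathrm T}\xi,\qquad H\triangleq\operatorname{diag}(\alpha_0I,\dots,\alpha_nI)+\nu BB^{\mathrm T}\succ0.
$$

The impulse response from $u$ to $f$ is $h(t)=\nu B^{\mathrm T}\exp(-Ht)B\succ0$. The block column $Z=(K_0^{-1/2},0,\dots,0)$ satisfies $HZ=\nu B$ and $B^{\mathrm T}Z=I$, so $\int_0^\infty h\,\mathrm dt=I$.

For a unit vector $e$, it holds that $|he|^2\le(\operatorname{tr}h)\,e^{\mathrm T}he$. The Cauchy-Schwarz inequality gives

$$
e^{\mathrm T}f(T)\le\int_0^\infty|he|\,\mathrm dt\le\Bigl(\int_0^\infty\operatorname{tr}h\,\mathrm dt\Bigr)^{1/2}\Bigl(\int_0^\infty e^{\mathrm T}he\,\mathrm dt\Bigr)^{1/2}=\sqrt d.
$$

For the second claim, the Laplace transform of $h$ satisfies

$$
\hat h(s)^{-1}=I+\nu^{-1}\Bigl(\sum_{i=0}^n\frac{K_i}{s+\alpha_i}\Bigr)^{-1},\qquad s>0.
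$$

The $\alpha_i$ are distinct, so if every $h(t)$ were a multiple of $I$, every $K_i$ would be too. Hence there is a unit vector $e$ such that $h(t)e$ is not parallel to $e$ for some $t$. It follows that $\int_0^\infty|he|\,\mathrm dt>\int_0^\infty e^{\mathrm T}he\,\mathrm dt=1$. The input $u(t)=h(T-t)e/|h(T-t)e|$ gives $e^{\mathrm T}f(T)=\int_0^T|he|\,\mathrm dt$, which exceeds one for large $T$. ∎

Together with Corollary 3.3, this shows that (15) satisfies Coulomb's inequality for all inputs if and only if the bristle is isotropic.

A constant friction matrix $M$ reduces to (15) under the substitution $(v,x_i,f,K_i)\mapsto(Mv,Mx_i,M^{-1}f,M^{-1}K_iM^{-1})$. The unregularized model with $x(0)=0$ thus respects its friction ellipsoid $|M^{-1}f|\le1$ exactly when every $K_i$ is a multiple of $M^2$.

#### 2) Relaxation at standstill

When the branches are misaligned and the speed varies, no universal bound remains, even for $n=1$. For $N\ge1$, let

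$$
K_0=\begin{bmatrix}4N^2&N\\N&1\end{bmatrix},\qquad K_1=\begin{bmatrix}4N^2&-N\\-N&1\end{bmatrix}.
$$

Prolonged sliding along $-e_2$ gives $x_1=0$ and $K_0z=-e_2$ in the limit. A fast reverse stroke brings the force to $e_2$, and changes $z$ by $2S_1^{-1}e_2=e_2$. If the body now stops, $z$ is frozen and $x_1$ decays, so the force tends to

$$
-e_2+K_0e_2=Ne_1.
$$

One reversal along a straight line therefore leaves the resting body with a lateral force arbitrarily close to $N$ times the friction limit. For comparison, (8) gives $\Gamma=2\sqrt3N$.

#### 3) Growth with the rheological order

The preceding example requires strong anisotropy, but a weak one can be compounded across time scales. For $d=2$, let $\Omega_n(\kappa)$ be the supremum of $|f(t)|$ under (15). The supremum is taken over all stiffnesses with $\chi(S_k)\le\kappa$ for every $k$, all relaxation times, all continuous inputs, and all times.

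The relaxation modulus $\sum_iK_i\exp(-\alpha_it)$ is a convex combination of the $S_k$. Its condition number is therefore also at most $\kappa$ at every instant.

**Theorem 4.2 (Exponential overshoot).** *For all $n\ge2$ and $\kappa>1$,*

$$
\max\Bigl\{r^{\lfloor n/2\rfloor},\Bigl(\frac\kappa{18}\Bigr)^{n-3/2}\Bigr\}\le\Omega_n(\kappa)\le\kappa^{n+1/2},\qquad r\triangleq\frac{\kappa-1+\sqrt{\kappa^2+1}}{\sqrt2\,\kappa}>1. \tag{16}
$$

*In particular, $\log\Omega_n(\kappa)/(n\log\kappa)$ lies between two positive absolute constants.*

*Proof.* The upper bound is Corollary 3.3(2). For the lower bounds, $\mathcal G_k$ and $\mathcal U_k$ refer to plain maneuvers.

*First lower bound.* Adding a branch with zero stiffness does not change $f$, so it may be assumed that $n=2m$. Let $\beta\triangleq1/\kappa$. Let $\Pi_j$ be the orthogonal projection onto the line at angle $j\pi/4$, and $\Pi_j^\perp\triangleq I-\Pi_j$. Choose

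$$
S_{n-2j}=\beta^jI\quad(0\le j\le m),\qquad S_{n-2j-1}=\beta^j(\Pi_j+\beta\Pi_j^\perp)\quad(0\le j<m).
$$

These matrices satisfy $S_0\preceq\dots\preceq S_n$ and $\chi(S_k)\le\kappa$. With $B_k\triangleq S_kS_{k+1}^{-1}$, Lemma 3.5(1)-(3) gives

$$
\mathcal U_k\supseteq B_k\,\mathcal U_{k+1}+(I-B_k)\,\mathcal U_{k+1}.
$$

Applying this first with $B_{n-2j-1}=\Pi_j+\beta\Pi_j^\perp$, and then with $B_{n-2j-2}=\beta\Pi_j+\Pi_j^\perp$, yields

$$
\mathcal U_{n-2j-2}\supseteq\beta\,\mathcal U_{n-2j}+(1-\beta)\bigl(\Pi_j\,\mathcal U_{n-2j}+\Pi_j^\perp\,\mathcal U_{n-2j}\bigr). \tag{17}
$$

Let $\mathcal F_j$ consist of the four unit vectors at angles $j\pi/4$ modulo $\pi/2$, and define

$$
\zeta_j\triangleq\min_{e\in\mathcal F_j}\ \sup_{u\in\mathcal U_{n-2j}}e^{\mathrm T}u,\qquad \zeta_{-1}\triangleq1.
$$

If $e\in\mathcal F_{j+1}=\mathcal F_{j-1}$, then $\sqrt2\,\Pi_je$ and $\sqrt2\,\Pi_j^\perp e$ belong to $\mathcal F_j$. The sets $\mathcal U_{n-2j}$ increase with $j$ and contain the unit disk. Therefore (17) implies

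$$
\zeta_{j+1}\ge\beta\zeta_{j-1}+\sqrt2(1-\beta)\zeta_j,\qquad \zeta_0\ge1.
$$

The number $r$ is the positive root of $r^2=\beta+\sqrt2(1-\beta)r$, and it exceeds one because $\beta<1$. By induction, $\zeta_m\ge r^m$. Lemmas 3.5(4) and 3.4 give $\Omega_n(\kappa)\ge r^m$.

*Second lower bound.* For $\kappa\le18$, it follows from the first. Otherwise, let $c\triangleq\sqrt{2\kappa-6}$ and

$$
A\triangleq\begin{bmatrix}3&-c\\-c&\kappa-2\end{bmatrix},\qquad D\triangleq\begin{bmatrix}\kappa&0\\0&1\end{bmatrix},\qquad X\triangleq\begin{bmatrix}0&1\\1&0\end{bmatrix}.
$$

The eigenvalues of $A$ are $1$ and $\kappa$. The matrix $Q\triangleq\exp(-DA/(2\kappa))$ has nonnegative entries, because the off-diagonal entries of $-DA$ are positive. The eigenvalues of $DA/(2\kappa)$ are real, of the form $\theta\pm\omega$ with $\theta=1-1/(2\kappa)$ and $\omega>0$. Consequently,

$$
Q_{12}=\frac c2\exp(-\theta)\frac{\sinh\omega}\omega\ge\frac c2\exp(-1),\qquad Q_{12}^2\ge\frac{\kappa-3}{15}\ge\frac\kappa{18}. \tag{18}
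$$

Choose $S_k=\sigma^{n-k}\hat S_k$, with $\hat S_n=A^{-1}$ and $\hat S_{n-1}=XA^{-1}X$. For $k\le n-2$, let $\hat S_k=D$ if $k$ is even, and $\hat S_k=XDX$ if $k$ is odd. Then $\chi(S_k)=\kappa$, and $S_0\prec\dots\prec S_n$ for small $\sigma>0$.

The zero map belongs to both $\mathcal G_n$ and $\mathcal G_{n-1}$. For $k\le n-2$, Lemma 3.5(2) therefore gives

$$
I-\sigma^{n-k}DA\in\mathcal G_k\quad(k\text{ even}),\qquad I-\sigma^{n-1-k}XDAX\in\mathcal G_k\quad(k\text{ odd}).
$$

Raise these maps to the powers $\lfloor\sigma^{k-n}/(2\kappa)\rfloor$ and $\lfloor\sigma^{k+1-n}/(2\kappa)\rfloor$, respectively. This produces $\phi_k\in\mathcal G_k$ that converge, as $\sigma\to0$, to $Q$ for even $k$ and to $XQX$ for odd $k$.

For any unit vector $u$, Lemma 3.5(1) and (3) give $\phi_0\phi_1\cdots\phi_{n-2}u\in\mathcal U_0$. By Lemmas 3.5(4) and 3.4,

$$
\Omega_n(\kappa)\ge|\phi_{n-2}\cdots\phi_1\phi_0\phi_1\cdots\phi_{n-2}u|.
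$$

As $\sigma\to0$, the product tends to an alternating product of $2n-3$ factors $Q$ and $XQX$. All their entries are nonnegative, and $(XQX)_{21}=Q_{12}$, so one entry of the limit is at least $Q_{12}^{2n-3}$. Choosing $u\in\{e_1,e_2\}$ accordingly and using (18) proves the bound.

*Last assertion.* For $\kappa\ge18^2$, the second lower bound is at least $\kappa^{n/8}$. On $(1,18^2]$, the ratio $\log r/\log\kappa$ is continuous and positive, with limit $(\sqrt2-1)/2$ at $\kappa=1$. The first lower bound therefore suffices on that interval. ∎

The lower bounds remain valid if all the $K_i$ are required to be positive definite. Indeed, adding a small multiple of $I$ to each of them does not increase $\chi(S_k)$, and changes $f(T)$ continuously.

Iterating the approximation further does not remove the effect. The exact friction law implies $v_{\mathrm s}=|v_{\mathrm s}|f$ for the sliding velocity $v_{\mathrm s}=v-\dot z$. Starting from $v_{\mathrm s}=v$, one substitution gives (15), and $N$ substitutions give

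$$
\dot z=v-|v||f|^{N-1}f. \tag{19}
$$

This law satisfies (3), and coincides with (15) when $v=0$. A fast stroke in a unit direction $u$ follows $y_n'=S_n(u-|y_n|^{N-1}y_n)$. This is a gradient flow, in the metric $S_n^{-1}$, of the strictly convex and coercive function $|y_n|^{N+1}/(N+1)-u^{\mathrm T}y_n$. It therefore converges to the minimizer $u$, uniformly on bounded sets. The plain case of Lemma 3.4 carries over with locally uniform approximation of the moves, so Theorem 4.2 holds for (19) with every $N\ge1$.

### B. Feedback control of a positioning stage

Theorem 3.2 requires no prior bound on the velocity, so it can be used directly in a feedback loop. Consider a stage with position $q\in\mathbb R^d$, mass $m_0>0$, and constant normal load $p>0$:

$$
m_0\ddot q=U-pf, \tag{20}
$$

where $f$ obeys (1) and (2) with $v=\dot q$. Given $q_{\mathrm{ref}}\in C^2(\mathbb R_{\ge0};\mathbb R^d)$ and gains $\lambda,k_1>0$, define $\tilde q\triangleq q-q_{\mathrm{ref}}$ and $s\triangleq\dot{\tilde q}+\lambda\tilde q$. The controller of [5], with its friction observer removed, reads

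$$
U=m_0(\ddot q_{\mathrm{ref}}-\lambda\dot{\tilde q})-k_1s. \tag{21}
$$

The closed loop satisfies $m_0\dot s=-k_1s-pf$ and $\dot{\tilde q}=-\lambda\tilde q+s$. If $x(0)=0$, Theorem 3.2 bounds $x$ and gives $|f|\le\Gamma\bar\mu$ on the interval of existence. Hence no solution escapes in finite time, and variation of constants in the two equations yields the following result.

**Theorem 4.3 (Tracking without compensation).** *Every maximal solution of (20) and (21) with $x(0)=0$ exists for all $t\ge0$, and*

$$
\limsup_{t\to\infty}|\tilde q(t)|\le\frac{p\,\Gamma\bar\mu}{\lambda k_1}.
$$

For scalar or isotropic bristles, $\Gamma=1$, and the gains can be selected without identifying any rheological parameter.

## V. Conclusion

This letter determined how far the force of a viscoelastic FrBD model, started from an undeformed state, can exceed the Coulomb limit. The scalar and isotropic models never exceed it. For general stiffnesses, the worst overshoot factor over ordered relaxation times and velocity-dependent friction matrices is exactly the constant (8). With a constant scalar coefficient and no regularization, the planar factor is at most $\sqrt2$ for aligned branches or constant speed. Without those restrictions, its worst case grows exponentially with the rheological order, for every anisotropy bound $\kappa>1$.

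The inputs that produce exponential growth use fast strokes and widely separated relaxation times, so they describe a worst case of the model. By Corollary 3.3(3), a large overshoot also requires strong anisotropy or a large ratio between the instantaneous and relaxed stiffnesses. The exact value of $\Omega_n(\kappa)$, and the best bound under a prescribed speed limit, remain open.
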